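# A Short Convergence Proof for the Exact Subgraph Isomorphism Network with Mixed $L_{0,2}$ Norm Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

The Exact subgraph Isomorphism Network (EIN) of Kojima, Kajita, Kohara and Karasuyama is trained by alternating hard thresholding with gradient steps. Its main theoretical guarantee says that bounded iterates converge to a critical point at a polynomial rate. We give a short proof of this guarantee. Both the displacement and the gradient on the selected coordinates are bounded by the square root of the decrease in the loss. A single chain of scalar inequalities then yields both convergence and its rate. Beyond calculus, we use only the classical Łojasiewicz inequality for analytic functions. The proof needs no global smoothness assumption, and it shows that the limit is stationary in the stronger Fréchet sense.

## 1 Introduction

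Predicting a property of a graph often depends on recognizing a few of its subgraphs. EIN (Kojima et al., 2025) offers the subgraphs of the training data to a neural network as input features and allows the network to keep only $s$ of them. Training combines iterative hard thresholding (IHT) for the first layer with inner loops of gradient descent for the other parameters. All step lengths are chosen by backtracking.

Kojima et al. (2025, Theorems 2.2 and 2.3) show that bounded iterates converge to a critical point with error $O(t^q)$ for some $q<0$. Their proof follows the standard Kurdyka–Łojasiewicz (KL) scheme, which compares a subgradient with the net displacement of an iteration. This comparison is awkward for EIN, because the moves within an inner loop can cancel. The proof also requires a nonsmooth KL inequality, an induction confining the iterates to a neighborhood, and a separate case analysis for the rate.

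Decreases in the loss cannot cancel, so we measure an iteration by $d_t$, the square root of its decrease. Each iterate also lies in one of finitely many coordinate subspaces, and on each of them the problem is analytic and unconstrained. These two facts give an integer $k\ge2$ such that, for large $t$,

$$
u_t^{k-1}\;\le\; d_t\;\le\; k\,(u_t-u_{t+1}),
$$

where $u_t^k$ is the gap between the current loss and its limit. Summing the right inequality proves convergence. The left inequality turns the same sum into a rate.

This paper makes three contributions.

- We treat all three parameter blocks with one projection inequality. It gives termination of the backtracking, the bound on each move, and stationarity of the limit.
- We obtain convergence and its rate from one telescoping sum. We use no abstract convergence theorem, no lower bound on the displacement of an iteration, and no case distinction on an exponent.
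- We prove the full statement without its global $L$-smoothness hypothesis, allowing arbitrary ties in the thresholding.

## 2 Proposed Analysis: Measuring Iterations by the Loss

We recall the model in §2.1. The training procedure and its guarantees follow in §2.2, where the theorems are numbered as in Kojima et al. (2025).

### 2.1 Model Definition

Let $(G_i,y_i)_{i=1}^n$ be the training data and $\mathcal H$ the finite set of candidate subgraphs. Set $\psi_H(G)=1$ if $G$ contains $H$, and $\psi_H(G)=0$ otherwise. EIN predicts

$$
f(G)=\mathrm{FFN}\Big(\sigma\Big(\sum_{H\in\mathcal H}\beta_H\psi_H(G)+b\Big);\theta\Big).
$$

Here $\beta_H,b\in\mathbb R^K$, $\sigma$ is the sigmoid, and FFN is a feed-forward network with sigmoid activations. Let $B$ be the matrix with columns $\beta_H$, write $z=(B,b,\theta)$, and let $\ell(z)$ be the cross-entropy loss on the training data.

The loss is built from arithmetic operations, exponentials and logarithms, and all denominators and arguments of logarithms are positive. Hence **$\ell$ is real analytic**, with or without weight decay. The convergence proof uses no other property of $\ell$.

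Fix $1\le s\le|\mathcal H|$. Call $z$ *feasible* if $\|B\|_{0,2}\le s$, that is, if $B$ has at most $s$ nonzero columns. Training minimizes

$$
\tilde\ell(z)=\begin{cases}\ell(z)&\text{if } z \text{ is feasible},\\ +\infty&\text{otherwise.}\end{cases}
$$

All other norms are Euclidean (Frobenius for matrices). For a set $I$ of coordinates, $v_I$ denotes $v$ with its entries outside $I$ replaced by zero.

### 2.2 Optimization

The first layer is updated by

$$
B^{t+1}=H_s\big(B^t-\gamma\nabla_B\ell(z^t)\big), \tag{1}
$$

where $H_s$ keeps $s$ columns of largest norm and sets the others to zero, breaking ties arbitrarily. Thus $H_s$ returns a nearest matrix with at most $s$ nonzero columns. Let $S_{t+1}$ be the set of kept columns. The initial point is feasible, and $S_0$ is any set of at most $s$ columns outside which $B^0$ vanishes.

#### 2.2.1 Gradient Pruning

EIN evaluates (1) without visiting all of $\mathcal H$. For completeness, we recall the bound that permits this, with its original argument.

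**Theorem 2.1** (Kojima et al., 2025). *Let $\delta_{ij}$ be the derivative of the $i$-th loss term with respect to the $j$-th input of $\sigma$ in the first layer, and let $\delta_{ij}^\pm=\max\{\pm\delta_{ij},0\}$. Put $P_j^\pm=\sum_i\delta_{ij}^\pm\psi_H(G_i)$. If $H'$ contains $H$, then*

$$
\|\nabla_{\beta_{H'}}\ell\|^2\le\sum_{j=1}^K\max\{P_j^+,P_j^-\}^2 .
$$

Indeed, the $j$-th entry of this gradient is $\sum_i\delta_{ij}\psi_{H'}(G_i)$, which lies in $[-P_j^-,P_j^+]$ because $0\le\psi_{H'}\le\psi_H$. A column is skipped only when the bound excludes it from the $s$ largest. Pruning therefore leaves (1) unchanged and plays no further role.

#### 2.2.2 Algorithm

Iteration $t$ passes from $z^t$ to $z^{t+1}$ in $m=1+\tau_b+\tau_\theta$ *substeps*, where $\tau_b,\tau_\theta\ge1$ are fixed. It performs the update (1), then $\tau_b$ gradient steps in $b$, and then $\tau_\theta$ gradient steps in $\theta$.

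Consider a substep starting at $x$, with trial step length $\gamma$ and trial point $x^+$. We associate two sets of coordinates with it.

- In the $B$ substep, $I$ consists of the coordinates in the columns $S_t$, and $J$ of those in the columns kept by $H_s$.
- In a $b$ or $\theta$ substep, $I=J$ consists of all coordinates of that block.

Write

$$
g=\nabla\ell(x),\qquad D=x^+-x,\qquad a=\|g_{I\cup J}\|.
$$

Backtracking tries $\gamma=\gamma_{\max},\rho\gamma_{\max},\rho^2\gamma_{\max},\dots$, with $0<\rho<1$, and accepts the first value for which

$$
\ell(x)-\ell(x^+)\ge \frac{c\gamma}{2}\,a^2. \tag{2}
$$

The constant $c\in(0,1)$ depends only on the block. Taking $c=c_B(1-\rho)$, $c_b$ and $c_\theta$ gives exactly the three tests of Kojima et al. (2025).

#### 2.2.3 Convergence Analysis

The first lemma covers every substep.

**Lemma 2.1.** *Every trial satisfies $\|D\|\le2\gamma a$, and every backtracking search terminates. If $(z^t)$ is bounded, then all iterates and trial points lie in one ball, and all accepted step lengths are at least some $\gamma_{\min}>0$.*

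Appendix A proves this by comparing the trial point with a gradient step on the old support. The main guarantees are the next two theorems, in which $\hat\partial$ and $\partial$ denote the Fréchet and limiting subdifferentials (Appendix B).

**Theorem 2.2.** *If $(z^t)$ is bounded, then $\sum_t\|z^{t+1}-z^t\|<\infty$. In particular, $(z^t)$ is a Cauchy sequence. Its limit $z^*$ satisfies*

$$
0\in\hat\partial\tilde\ell(z^*)\subseteq\partial\tilde\ell(z^*).
$$

**Theorem 2.3.** *If $(z^t)$ is bounded, then $\|z^t-z^*\|=O(t^q)$ for some $q<0$.*

Appendices C and D contain the proofs. They rely on one external result.

**Łojasiewicz inequality** (Łojasiewicz, 1965, p. 92). *Let $F$ be real analytic on a finite-dimensional Euclidean space, and let $\bar z$ be a point of that space. There are $\alpha\in(0,1)$ and $M>0$ such that, for all $z$ near $\bar z$,*

$$
|F(z)-F(\bar z)|^\alpha\le M\|\nabla F(z)\|. \tag{3}
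$$

**Remark 2.1.** Analyticity is not an added assumption. The original proof also uses the sigmoid and cross-entropy form of $\ell$, in order to apply the nonsmooth KL theorem for definable functions (Bolte et al., 2007). Analyticity moreover justifies the power in (3), which a polynomial rate requires. Definability alone does not: $e^{-1/x^2}$, extended by zero, is smooth and definable in the real exponential field but violates (3) at $0$ for every $\alpha<1$.

## 3 Related Work

The only earlier proof we know for EIN itself is that of Kojima et al. (2025). It follows the framework of Attouch and Bolte (2009) and Attouch et al. (2013). Bolte et al. (2014) shorten that framework by making the KL inequality uniform on compact sets, and our Lemma C.2 is a sequential form of their idea.

The shortest general arguments we know evaluate the gradient at the start of a step. They go back to Absil et al. (2005), and versions with rates are given by Frankel et al. (2015, Theorem 5) and Schneider and Uschmajew (2015, Theorem 2.3). The last of these is the closest to our work. It applies the classical inequality (3) to analytically parametrized constraint sets, and Cai et al. (2026) recently used it for block coordinate descent. Applying (3) to a restriction of the loss and telescoping a power of the gap both come from this line of work.

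Our proof removes two steps that these shorter arguments still need.

1. Their rates assume that the gradient is bounded by a multiple of $\|z^{t+1}-z^t\|$. This is condition (A3) of Schneider and Uschmajew and $\mathbf H_2'$ of Frankel et al. With inner loops, such a bound takes a separate argument (Lemma G.2 of Kojima et al.). We never need it.
2. After proving finite length, they solve a nonlinear recurrence to obtain the rate. We read the rate from the sum that already proved finite length.

The second shortcut gives a weaker value of $q$, which Theorem 2.3 leaves unspecified. Appendix E recovers the finer exponents as well.

The other ingredients also have precedents. The descent estimate in Appendix A is the group version of Theorem 1 of Damadi and Shen (2022), which we derive directly. Passing to the limit in the projection inequality appears in Beck and Eldar (2013) and Pauwels (2024). Olikier and Waldspurger (2024) obtain the corresponding stationarity under local smoothness. Ochs (2019) allows general measures of progress in place of the displacement, and square roots of objective gaps occur in nonmonotone analyses such as Qian and Pan (2023). That a monotone summable sequence is $O(1/t)$ is classical, and Davis and Yin (2016) use it to obtain rates in convex optimization.

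## 4 Conclusions

We proved the convergence guarantee of EIN from a projection inequality, the classical Łojasiewicz inequality and one telescoping sum. Measuring progress by the decrease in the loss makes the inner loops and changes of support easy to handle. The proof applies to any real analytic loss. As in the original result, boundedness of the iterates is assumed and the exponent $q$ is not computed from the data.

## Appendix A. Proof of Lemma 2.1

Among the feasible points that agree with $x$ outside the current block, $x^+$ is nearest to $x-\gamma g$. Expanding the squared distances gives

$$
2\gamma\langle g,D\rangle+\|D\|^2\le2\gamma\langle g,E\rangle+\|E\|^2 \tag{4}
$$

whenever $E$ is supported in that block and $x+E$ is feasible.

Take $E=-\gamma g_I$, for which the right side is $-\gamma^2\|g_I\|^2$. Since $D_J=-\gamma g_J$ and $D$ is supported in $I\cup J$, we obtain

$$
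\gamma^2a^2\;\le\;\|D\|^2+\gamma^2\|g_I\|^2\;\le\;-2\gamma\langle g,D\rangle\;\le\;2\gamma a\|D\|. \tag{5}
$$

In particular, $\|D\|\le2\gamma a$. If $\nabla\ell$ is $L$-Lipschitz on the segment $[x,x^+]$ and $L\gamma\le1-c$, then Taylor's formula and (5) give

$$
\ell(x)-\ell(x^+)\ge-\langle g,D\rangle-\frac L2\|D\|^2\ge-(1-L\gamma)\langle g,D\rangle\ge\frac{c\gamma}{2}a^2,
$$

so the trial is accepted. All trial points lie within $2\gamma_{\max}\|\nabla\ell(x)\|$ of $x$, and $\nabla\ell$ is Lipschitz on every ball. Hence the search terminates.

The same distance bound shows that a bounded set of starting points produces a bounded set of trial points. If $(z^t)$ is bounded, applying this $m$ times puts all iterates and trial points in one ball. Let $L>0$ be a Lipschitz constant of $\nabla\ell$ there, and let $\bar c$ be the largest of the three values of $c$. Every rejected step length exceeds $(1-\bar c)/L$, so we may take $\gamma_{\min}=\min\{\gamma_{\max},\rho(1-\bar c)/L\}$. ∎

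## Appendix B. Definition of Subdifferential

At a feasible point $z$, a vector $v$ belongs to $\hat\partial\tilde\ell(z)$ if

$$
\ell(z')\ge\ell(z)+\langle v,z'-z\rangle-o(\|z'-z\|)
$$

as $z'\to z$ through feasible points. The set $\partial\tilde\ell(z)$ consists of all limits of vectors $v_j\in\hat\partial\tilde\ell(z_j)$ with feasible $z_j\to z$. Constant sequences show that $\hat\partial\tilde\ell(z)\subseteq\partial\tilde\ell(z)$.

## Appendix C. Proof of Theorem 2.2

By (2) and boundedness, $\ell(z^t)$ decreases to a finite limit $\ell^*$. Put

$$
r_t=\ell(z^t)-\ell^*,\qquad d_t=\sqrt{r_t-r_{t+1}}.
$$

Let $A_t$ consist of the coordinates of $b$, of $\theta$, and of the columns in $S_t$. Then $z^t$ is supported in $A_t$.

### C.1 Auxiliary Lemmas

**Lemma C.1.** *There is $C>0$ such that, for all $t$,*

$$
\|z^{t+1}-z^t\|\le Cd_t\qquad\text{and}\qquad\|\nabla\ell(z^t)_{A_t}\|\le Cd_t .
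$$

*Proof.* No substep increases $\ell$, so each substep of iteration $t$ decreases it by at most $d_t^2$. By (2) and Lemma 2.1, each has $a=O(d_t)$ and $\|D\|=O(d_t)$, with constants independent of $t$. There are $m$ substeps, so $z^{t+1}$ and the starting point $x$ of every substep lie within $O(d_t)$ of $z^t$. With $L$ as in Appendix A, every substep therefore satisfies

$$
\|\nabla\ell(z^t)_I\|\le a+L\|x-z^t\|=O(d_t).
$$

The sets $I$ of the $m$ substeps cover $A_t$. ∎

**Lemma C.2.** *There are integers $k\ge2$ and $t_0$ such that $r_t^{1-1/k}\le d_t$ for all $t\ge t_0$.*

*Proof.* Otherwise, choose $t_2<t_3<\cdots$ with $d_{t_k}<r_{t_k}^{1-1/k}$. In particular, $r_{t_k}>0$. Along a subsequence, $A_{t_k}$ is a fixed set $A$ and $z^{t_k}$ converges to a point $\bar z$, with $\ell(\bar z)=\ell^*$.

These points lie in the subspace of vectors supported in $A$. The restriction of $\ell$ to that subspace is analytic and has gradient $\nabla\ell(\cdot)_A$. For large $k$ in the subsequence, (3) and Lemma C.1 give

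$$
r_{t_k}^{\alpha}\le MC\,d_{t_k}<MC\,r_{t_k}^{1-1/k}\le MC\,r_{t_k}^{(1+\alpha)/2}.
$$

This is impossible, since $\alpha<1$ and $r_{t_k}\to0$. ∎

### C.2 Proof of Theorem 2.2

*Convergence.* Put $u_t=r_t^{1/k}$, which decreases to $0$. For $t\ge t_0$, Lemma C.2 says that $u_t^{k-1}\le d_t$, so

$$
d_t^2=u_t^k-u_{t+1}^k\le k\,u_t^{k-1}(u_t-u_{t+1})\le k\,d_t\,(u_t-u_{t+1}).
$$

Hence

$$
u_t^{k-1}\le d_t\le k\,(u_t-u_{t+1}), \tag{6}
$$

where the right inequality is trivial if $d_t=0$. Summing (6) and using Lemma C.1 gives

$$
\sum_{j\ge t}\|z^{j+1}-z^j\|\le Ck\,u_t\qquad(t\ge t_0). \tag{7}
$$

Thus $z^t$ converges to a point $z^*$, which is feasible because the feasible set is closed.

*Stationarity.* Fix a feasible point $z=(B,b,\theta)$. Apply (4) to the accepted $B$ substep with $E=(B-B^t,0,0)$. Dropping $\|D\|^2$ and dividing by $2\gamma$ yields

$$
\langle\nabla_B\ell(z^t),B-B^{t+1}\rangle\ge-\frac{\|B-B^t\|^2}{2\gamma_{\min}}.
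$$

Let $t\to\infty$. By Lemma C.1, the $b$ and $\theta$ components of $\nabla\ell(z^*)$ vanish. Therefore

$$
\langle\nabla\ell(z^*),z-z^*\rangle\ge-\frac{\|z-z^*\|^2}{2\gamma_{\min}}\qquad\text{for every feasible } z.
$$

Since $\ell$ is differentiable, $\ell(z)\ge\ell(z^*)-o(\|z-z^*\|)$ for feasible $z\to z^*$. This says that $0\in\hat\partial\tilde\ell(z^*)$. ∎

## Appendix D. Proof of Theorem 2.3

Since $u_t$ is nonincreasing, (6) gives

$$
(t-t_0)\,u_t^{k-1}\le\sum_{j=t_0}^{t-1}u_j^{k-1}\le k\,u_{t_0}\qquad(t>t_0).
$$

By (7), $\|z^t-z^*\|\le Ck\,u_t=O\big(t^{-1/(k-1)}\big)$. ∎

## Appendix E. Discussion on Finer Rates

This appendix is not needed for the theorems. The proof of Kojima et al. (2025) also records rates in terms of a KL exponent, and we check that Lemma C.1 recovers them. The scalar calculation is standard (see Frankel et al., 2015, Theorem 5).

Suppose that, for some $\alpha\in[0,1)$ and $M>0$,

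$$
(\ell(z)-\ell^*)^\alpha\le M\operatorname{dist}\big(0,\partial\tilde\ell(z)\big)
$$

at all feasible $z$ near $z^*$ with $\ell(z)>\ell^*$. If some $r_t$ is zero, the iterates are constant from then on by Lemma C.1. Assume therefore that all $r_t$ are positive.

For $t\ge1$, let $V$ be the subspace of vectors supported in $A_t$. Near a point $z\in V$ with $s$ nonzero columns, the feasible set coincides with $V$, so $\nabla\ell(z)_{A_t}\in\hat\partial\tilde\ell(z)$. Such points are dense in $V$, and hence $\nabla\ell(z^t)_{A_t}\in\partial\tilde\ell(z^t)$.

Lemma C.1 now gives $r_t^\alpha\le MCd_t$ for large $t$. Equivalently,

$$
r_t-r_{t+1}\ge\kappa\,r_t^{2\alpha},\qquad\kappa=(MC)^{-2}. \tag{8}
$$

Repeating the derivation of (7) with the real number $k=1/(1-\alpha)$ and the extra factor $MC$ gives $\|z^t-z^*\|=O(r_t^{1-\alpha})$.

- If $\alpha=0$, then (8) contradicts $r_t\to0$. So $z^*$ is reached in finitely many iterations.
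- If $0<\alpha\le1/2$, then eventually $r_{t+1}\le(1-\kappa)r_t$, and the iterates converge geometrically.
- If $1/2<\alpha<1$, then convexity of $r\mapsto r^{1-2\alpha}$ and (8) give $r_{t+1}^{1-2\alpha}-r_t^{1-2\alpha}\ge(2\alpha-1)\kappa$. Summing yields $\|z^t-z^*\|=O\big(t^{-(1-\alpha)/(2\alpha-1)}\big)$.

These are the three rates in the original proof.
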